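\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ep}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\Relu}{ReLU}
\DeclareMathOperator{\act}{act}
\DeclareMathOperator{\Act}{Act}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\loc}{loc}

\title{When Does One Learning Rate Fit All Layers\\ of a Random ReLU Net?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how unequal the weight gradients are within a single random initialization of a fully connected $\Relu$ net with symmetric log-concave weights. Across initializations, the variance of squared gradients is known to be exponential in $\beta$, the sum of reciprocal hidden widths. We show that, without biases, the exponential fluctuations come from one random factor shared by all layers. After dividing by it, most non-zero gradients are of order one in every architecture. In wide nets with large $\beta$, the largest layer gradient is then of order $\beta$, and the histogram of gradients approaches a universal law with a Cauchy tail. Random biases change the answer: they spread the layers over a range $e^{5\beta/4+o(\beta)}$, and the range stays exponential until the biases are as small as $e^{-5\beta/4+o(\beta)}$.
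\end{abstract}

\section{Introduction}
Gradient descent multiplies every partial derivative of the loss by the same learning rate $\lambda$. A factor common to all derivatives can be absorbed into $\lambda$, however large or small it is. A disparity between derivatives cannot. The exploding and vanishing gradient problem (EVGP) is therefore most serious when gradients differ greatly within one network.

Hanin \cite{Han18} showed that in a random $\Relu$ net with hidden widths $n_1,\dots,n_{d-1}$, the fourth moments of the entries of the input-output Jacobian grow exponentially in
\[\beta=\sum_{j=1}^{d-1}\frac1{n_j}.\]
In \S3.3 of that article he raises the possibility that a learning rate chosen \emph{after} seeing the initialization might still suit all or most parameters. He calls the failure of this the quenched EVGP. He tests for it with the expected empirical variance of the squared Jacobian entries, which is again exponential in $\beta$, whatever the biases.

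That statistic is sensitive to a common random factor, and it does not compare different layers. We therefore put the question to the weight gradients themselves: \emph{in one typical network, how far apart are they?} Our contributions are the following.

\begin{enumerate}
\item \textbf{Without biases, one learning rate suits most weights, in every architecture.} Most non-zero gradients are within a constant factor of the magnitude of the output. The constant does not depend on the depth or the widths (Theorem \ref{T:free}).

\item \textbf{The worst layer is off by a factor linear in $\beta$} (Theorems \ref{T:free} and \ref{T:limit}). For Gaussian weights, the ratio of the largest to the smallest layer gradient is asymptotically $2\beta\sqrt{\log\beta}/(\sqrt\pi\,\mathcal E)$, where $\mathcal E$ is a standard exponential variable (Theorem \ref{T:gauss}).

\item \textbf{The histogram of gradients in one deep bias-free net has a universal heavy-tailed limit.} It is the law of $|Z_1Z_2/Z_3|$ for independent standard Gaussians $Z_i$, even when the weights are bounded (Theorem \ref{T:limit}).

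\item \textbf{Biases make the disparity exponential in $\beta$.} For biases of fixed scale, the share of weights that any one learning rate suits tends to zero. We find the exponent for biases of every size (Theorem \ref{T:bias}).
\end{enumerate}

\subsection{Practical Implications}
The gradient of a layer is the product of a forward activation and a back-propagated vector. Both typically shrink as they travel. Without biases, the two losses add up to nearly the same total at every layer, so a single normalization of the whole gradient removes the exponential effect of depth. Biases stop the activations from shrinking but do nothing for the backward pass. They thus unbalance the layers, even though the law of the Jacobian norm does not depend on them.

Our results have several limitations. They concern one input and one scalar output at initialization, and they do not show that training succeeds. The weights must be independent, symmetric and log-concave, which covers Gaussian, truncated Gaussian and uniform initializations. The exact constant in Theorem \ref{T:gauss} is proved only for Gaussian weights. Finally, the positive results are about weights. Trainable biases have exponentially unequal gradients even when initialized at zero (Remark \ref{R:bias}).

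\section{Relation to Prior Work}
Hanin and Nica \cite{HN20a} refined \cite{Han18} by proving that the norm of the Jacobian applied to a fixed vector is asymptotically log-normal. We borrow their sign-flipping argument (Lemma \ref{L:reduce}), and the constant $5/4$ comes from the drift that they computed. In \cite{HN20b} they estimate the first two moments of the sum of all squared gradients and again find exponential dependence on $\beta$. More recently, Kogler, Schwarz and Kittle \cite{KSK26} proved limit theorems for activation norms in bias-free leaky $\Relu$ nets of fixed width, and Caesar \cite{Cae26} compared the laws of the forward and backward log-norms. These results give marginal laws or averages over initializations. Our question needs the joint behavior of the two passes in one network.

Arpit and Bengio \cite{AB19} showed that the layer gradients of a bias-free net are nearly equal when the net is so wide that both passes concentrate. Theorem \ref{T:free} needs no condition on the widths, and our other theorems treat $\beta\to\infty$, where neither pass concentrates. Our starting point is Euler's identity for homogeneous functions, which also underlies the balancing of weight norms during training found by Du, Hu and Lee \cite{DHL18}.

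Mean field calculations often assume that the backward pass uses an independent copy of the weights \cite{SGGS17}. Here that assumption gives the wrong answer. For Gaussian weights it makes the logarithm of the layer gradient a centered random walk in the layer index. It thus predicts a disparity $e^{\Theta(\sqrt\beta)}$, whereas the true one is $\beta^{1+o(1)}$.

Two of our tools are adapted from the theory of random matrix products. Contraction of angles is classical, with exact Gaussian rates due to Newman \cite{New86}. The recursion in Theorem \ref{T:gauss} is a random affine recursion of the beta--gamma type studied by Chamayou and Letac \cite{CL91}. Extremes of affine recursions with a fixed step distribution were found in \cite{HRRV89}. In our setting the step distribution varies with the layer and degenerates as the widths grow.

\section{Defining the Quenched EVGP for Weight Gradients}\label{S:def}
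Let $f$ be the scalar output of a depth $d$ net at a fixed input. Write the weight matrix of layer $j$ as $\sqrt{2/n_{j-1}}\,\Xi^{(j)}$, so that $\Xi^{(j)}$ has entries of variance one. We use two measures of disparity. Neither changes when all gradients are multiplied by a common factor. In particular, $f$ may be replaced by any loss $\mathcal L(f)$ with $\mathcal L'(f)\ne0$.

\subsection{All Layers}
With $\norm\cdot$ denoting the Euclidean norm of a vector or the Frobenius norm of a matrix, set
\[G_j=\norm{\partial f/\partial \Xi^{(j)}},\qquad \kappa=\frac{\max_{1\le j\le d}G_j}{\min_{1\le j\le d}G_j}.\]
Some learning rate puts every $\lambda G_j$ in $[1/t,t]$ exactly when $\kappa\le t^2$.

\subsection{Most Weights}
A hidden neuron is \emph{active} if its pre-activation is positive. Input and output neurons are always active, and a weight is active if both of its endpoints are. Inactive weights have gradient zero. For an active weight $e$ in a layer $2\le j\le d-1$, put
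\[g_e=\tfrac12\sqrt{n_{j-1}n_j}\;|\partial f/\partial\Xi^{(j)}_e|.\]
Let $\pi_j$ be the empirical distribution of these numbers in layer $j$, and let $\boldsymbol\pi$ be the average of $\pi_2,\dots,\pi_{d-1}$ with weights proportional to $1/n_j$. For equal hidden widths, all layers count equally and $g_e$ is a fixed multiple of the size of the ordinary gradient. The share of weights that the best learning rate suits, with tolerance $t\geq1$, is
\[S(t)=\sup_{\lambda>0}\ \boldsymbol\pi\{g:\ 1/t\le\lambda g\le t\}.\]
The supremum is taken separately for each initialization.

\section{Notation and Main Results}
\subsection{Definition of Random Networks}
Call a real random variable, or its law, \emph{standard} if it has a symmetric log-concave density and variance one.

\begin{definition}\label{D:net}
Fix $d\ge3$, widths $n_0,\dots,n_{d-1}\geq1$ and $n_d=1$, a standard law $\mu$, a bias scale $\sigma\ge0$, and an input with $\norm{\Act^{(0)}}^2=n_0$. Let all entries of $\Xi^{(j)}\in\R^{n_j\times n_{j-1}}$ and $\zeta^{(j)}\in\R^{n_j}$ be independent with law $\mu$, and set
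\[\act^{(j)}=\sqrt{2/n_{j-1}}\,\big(\Xi^{(j)}\Act^{(j-1)}+\sigma\zeta^{(j)}\big),\qquad \Act^{(j)}=\Relu(\act^{(j)}),\qquad f=\act^{(d)}.\]
We condition on the event that every hidden layer contains an active neuron.
\end{definition}

The excluded event has probability at most $\sum_{j=1}^{d-1}2^{-n_j}$. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

\subsection{Results}
Our first result holds at every finite depth and width.

\begin{theorem}\label{T:free}
Let $\sigma=0$. For every architecture, every standard $\mu$ and every $t\ge1$,
\begin{equation}\label{E:most}
\E\,S(t)\ \ge\ \E\,\boldsymbol\pi\{g:\ 1/t\le g/|f|\le t\}\ \ge\ 1-Ct^{-1/2}.
\end{equation}
Moreover,
\begin{equation}\label{E:all}
\P\Big(\max_jG_j\ge t|f|\Big)\le\frac{C(1+\beta)}t,\qquad
\P\Big(\min_jG_j\le \frac{|f|}t\Big)\le C(1+\beta)e^{-ct}.
\end{equation}
\end{theorem}

A union bound over layers would give $d$ in place of $1+\beta$ in \eqref{E:all}. The next theorem shows that $\beta$ is the correct order. It and the remaining results concern sequences of architectures with
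\begin{equation}\label{E:regime}
\beta\to\infty,\qquad n_*/\log d\to\infty,\qquad\text{where } n_*=\min_{1\le j<d}n_j .
\end{equation}
At constant width $n$ this allows all depths with $n\ll d\le e^{o(n)}$.

\begin{theorem}\label{T:limit}
Let $\sigma=0$, let $\mu$ be standard, and assume \eqref{E:regime}.
\begin{itemize}
\item[(i)] The distribution of $g/|f|$ under $\boldsymbol\pi$ converges weakly, in probability, to the law of $|Z_1Z_2/Z_3|$, where the $Z_i$ are independent $N(0,1)$ variables.
\item[(ii)] For every $t>0$ we have $\limsup\P(\max_jG_j\le\beta|f|/t)\le Ce^{-ct}$. Furthermore, $\log\kappa/\log\beta\to1$ in probability.
\end{itemize}
\end{theorem}

The limit in (i) has tail $(2/\pi)^{3/2}t^{-1}(1+o(1))$, and so has infinite mean. For Gaussian weights we can also identify the law of the extremes.

\begin{theorem}\label{T:gauss}
Let $\sigma=0$ and $\mu=N(0,1)$. Given the numbers $m_j$ of active neurons, the ratios $Y_j=G_j/|f|$ form the Markov chain
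\begin{equation}\label{E:chain}
Y_{j+1}^2=\frac{1+\tilde\chi_j^2\,Y_j^2}{\chi_j^2},\qquad 1\le j<d,
\end{equation}
where $Y_1^{-2}$, $\chi_j^2$, $\tilde\chi_j^2$ are independent chi-squared variables with $1$, $m_j$, $m_j-1$ degrees of freedom. Under \eqref{E:regime}, with $\mathcal E$ exponential of mean one,
\[\frac{\max_jG_j}{\beta|f|}\ \Longrightarrow\ \frac{\sqrt{2/\pi}}{\mathcal E},\qquad\qquad
\frac{\kappa}{\beta\sqrt{\log\beta}}\ \Longrightarrow\ \frac{2}{\sqrt\pi\,\mathcal E}.\]
\end{theorem}

Finally we allow biases, whose scale may vary along the sequence. Write $\beta_j=\sum_{1\le i<j}1/n_i$, $x_+=\max(x,0)$ and $\log0=-\infty$.

\begin{theorem}\label{T:bias}
Let $\sigma\ge0$, let $\mu$ be standard, and assume \eqref{E:regime}. Then
\begin{equation}\label{E:profile}
\log G_j=-\tfrac54\beta+\big(\tfrac54\beta_j+\log\sigma\big)_++o_\P(\beta),
\end{equation}
uniformly over $j$ with $\beta_j>2$, and uniformly over all $j$ if $\sigma\le1$. Suppose that $(\log(1/\sigma))_+/\beta\to s\in[0,\infty]$. Then, in probability, for each $\eta>0$,
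\[S(e^{\eta\beta})\to\min\big\{1,\tfrac45(s+2\eta)\big\},\qquad\text{and, if }\sigma\le1,\qquad \frac{\log\kappa}\beta\to\big(\tfrac54-s\big)_+ .\]
\end{theorem}

For fixed $\sigma>0$ it follows that $S(t)\to0$ for every tolerance $t=e^{o(\beta)}$. Thus the conclusion drawn in \cite{Han18}, whose model has random biases, is correct for biases of fixed scale. By \eqref{E:most}, it fails when they are removed.

\begin{remark}\label{R:bias}
The gradient with respect to the bias vector of layer $j$ is $\partial f/\partial\act^{(j)}$. For every $\sigma$, including $0$, its norm is $\exp(-\frac54(\beta-\beta_j)+o_\P(\beta))$. This is \eqref{E:back} below.
\end{remark}

Appendix \ref{A:reduce} reduces the problem to a linear network. Theorems \ref{T:free}--\ref{T:bias} are proved in Appendices \ref{A:free}--\ref{A:bias}.

\appendix

\section{Reduction to a Linear Network}\label{A:reduce}
A standard variable $X$ has a density $p\le1$ and satisfies $\P(|X|>t)\le e^{1-t}$ \cite[\S5]{LV07}. Since $p$ is even and unimodal, it follows that
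\begin{equation}\label{E:std}
p(x)\le Ce^{-|x|},\qquad \tfrac38\min(\ep,1)\le\P(|X|\le\ep)\le2\ep,\qquad \E|X|^{-1/2}\le5 .
\end{equation}
A \emph{standard vector} is one with i.i.d.\ standard coordinates. Convolution preserves log-concavity, so the inner product of a standard vector with a fixed unit vector is standard. In particular, a matrix with i.i.d.\ standard entries maps a fixed unit vector to a standard vector.

Let $m_1,\dots,m_{d-1}$ be independent, with $m_j$ distributed as $\mathrm{Bin}(n_j,1/2)$ conditioned to be positive. Put $m_0=n_0$ and $m_d=1$. Given these, let $A_j\in\R^{m_j\times m_{j-1}}$ and $z_j\in\R^{m_j}$ have independent entries of law $\mu$. With $c_j=\sqrt{2/n_{j-1}}$, define
\[x_0=\Act^{(0)},\quad x_j=c_j(A_jx_{j-1}+\sigma z_j),\qquad y_d=1,\quad y_{j-1}=c_jA_j^Ty_j .\]

\begin{lemma}\label{L:reduce}
The two models can be coupled so that layer $j$ has $m_j$ active neurons and $f=x_d$. Up to the signs of their entries, the derivatives $\partial f/\partial\act^{(j)}$ and $\partial f/\partial\Xi^{(j)}$, restricted to active neurons, are then $y_j$ and $c_jy_jx_{j-1}^T$.
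\end{lemma}
\begin{proof}
We follow \cite[Proposition 2]{HN20a}. Let $T_1,\dots,T_{d-1}$ be independent uniform diagonal sign matrices, and let $T_0,T_d$ be identities. By symmetry of $\mu$, we may realize the unconditioned net as $\Xi^{(j)}=T_j\tilde\Xi^{(j)}T_{j-1}$ and $\zeta^{(j)}=T_j\tilde\zeta^{(j)}$, where the tilde variables are i.i.d.\ with law $\mu$ and independent of the signs. Then
\[\act^{(j)}=T_jh_j,\qquad h_j=c_j\big(\tilde\Xi^{(j)}T_{j-1}\Act^{(j-1)}+\sigma\tilde\zeta^{(j)}\big).\]
Let $D_j$ be the diagonal $0/1$ matrix marking the coordinates where $T_j$ agrees with the sign of $h_j$, the sign of $0$ being $+$. The vector $h_j$ is determined by the tilde variables and $T_1,\dots,T_{j-1}$. Hence the $D_j$ are independent, uniform, and independent of the tilde variables. Also $T_j\Act^{(j)}=D_jh_j$.

By induction on $j$, the conditioning event of Definition \ref{D:net} is almost surely the event that all $D_j\neq0$, and on it no pre-activation vanishes. On this event the chain rule shows that $\delta_j=T_j\,\partial f/\partial\act^{(j)}$ satisfies $\delta_{j-1}=c_jD_{j-1}(\tilde\Xi^{(j)})^T\delta_j$. Take $A_j$ and $z_j$ to be the restrictions of $\tilde\Xi^{(j)}$ and $\tilde\zeta^{(j)}$ to the active neurons.
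\end{proof}

From now on we condition on the $m_j$ unless we say otherwise. Define
\[u_j=\frac{x_j}{\norm{x_j}},\quad v_j=\frac{y_j}{\norm{y_j}},\quad N_j=v_j^TA_ju_{j-1},\quad \tau_j=\sum_{1\le i<j}\frac1{m_i},\quad\tau=\tau_d .\]
Since $u_{j-1}$, $A_j$ and $v_j$ are independent, $N_j$ is standard given all layers other than the $j$th. We have $G_j=c_j\norm{y_j}\norm{x_{j-1}}$. When $\sigma=0$ we also have $f=c_jy_j^TA_jx_{j-1}$, that is,
\begin{equation}\label{E:euler}
G_j=|f|/|N_j|\qquad\text{for every }j.
\end{equation}
Finally, $1/m\le2/(m+1)$ and $\E(1+\mathrm{Bin}(n,1/2))^{-1}\le2/n$ give the unconditional bounds
\begin{equation}\label{E:m}
\E[1/m_j]\le8/n_j,\qquad\E\tau\le8\beta.
\end{equation}

\section{Proof of Theorem \ref{T:free}}\label{A:free}
Fix $2\le j\le d-1$ and choose an active weight $e$ of layer $j$ uniformly, with endpoints $\alpha,\alpha'$. Then
\[H:=g_e/G_j=\tfrac12\sqrt{n_{j-1}n_j}\,|u_{j-1}(\alpha)|\,|v_j(\alpha')|.\]
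For any $\sigma$, each of $u_{j-1}$ and $v_j$ is conditionally the direction of a standard vector. If $u$ is the direction of a standard vector $X\in\R^m$, then $\E u(1)^2=1/m$ and
\[(\sqrt m\,|u(1)|)^{-1/2}\le1+|X_1|^{-1/2}\Big(\frac1m\sum_{i\ge2}X_i^2\Big)^{1/4}.\]
The right side has mean at most $6$. Using \eqref{E:m} and $m_i\le n_i$, we obtain, unconditionally,
\begin{equation}\label{E:H}
\E H+\E H^{-1/2}\le C .
\end{equation}
For $\sigma=0$ we have $g_e/|f|=H/|N_j|$, and $N_j$ is standard given $e$ and the other layers. So $\E(g_e/|f|)^{\pm1/2}\le C$, and Markov's inequality proves \eqref{E:most}.

For \eqref{E:all} we must show that $\log|N_j|$ moves slowly with $j$, even on the rare event that $N_j$ is tiny. The following lemma controls quadratic forms on such events.

\begin{lemma}\label{L:slab}
Let $a$ be a standard vector, $w$ a unit vector and $B$ a symmetric matrix. Put $Q_B=a^TBa-\tr B$. For all $\ep>0$,
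\[\E\big[Q_B^4\,;\ |\ip aw|\le\ep\big]\le C\ep\norm B^4 .\]
\end{lemma}
\begin{proof}
We use Whittle's inequality $\E Q_B^4\le C\norm B^4$, valid for independent centered variables of variance one with bounded eighth moments \cite{Whi60}.

Suppose first that all $w_i^2\le1/6$. Partition the coordinates greedily into sets $I_1,I_2,I_3$, each carrying at least $1/6$ of $\norm w^2$. Every pair of coordinates misses one of these sets. So $B=B_1+B_2+B_3$, where $B_k$ is symmetric, vanishes on the rows and columns in $I_k$, and has $\norm{B_k}\le\norm B$. Given the coordinates outside $I_k$, the form $Q_{B_k}$ is fixed and the event has probability at most $2\sqrt6\,\ep$. The claim follows.

Otherwise, say $w_1^2>1/6$. Write $Q_B=Q'+2a_1L+B_{11}(a_1^2-1)$, where $Q'$ and $L$ do not involve $a_1$ and have fourth moments at most $C\norm B^4$. Given the other coordinates, the event confines $a_1$ to an interval of length at most $2\sqrt6\,\ep$. Integrate over $a_1$, using $(1+x^8)p(x)\le C$.
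\end{proof}

Let $\sigma=0$. For $j<k$ put
\[a=A_ju_{j-1},\qquad M=A_{k-1}\cdots A_{j+1},\qquad b=A_k^Tv_k,\]
with $M=I$ if $k=j+1$. Given $u_{j-1}$ and $v_k$, these three are independent and $a,b$ are standard vectors. Moreover,
\begin{equation}\label{E:two}
N_j=\frac{b^TMa}{\norm{M^Tb}}=\ip a{v_j},\qquad N_k=\frac{b^TMa}{\norm{Ma}}=\ip b{u_{k-1}} .
\end{equation}

\begin{lemma}\label{L:incr}
Suppose $h:=\tau_k-\tau_j\le1$, and let $\Delta=\min\{1,|\log|N_j/N_k||\}$. For all even $p\geq2$ and all $\ep>0$,
\[\E\Delta^p\le C_ph^{p/2},\qquad \E\big[\Delta^4;\ \min(|N_j|,|N_k|)\le\ep\big]\le C\ep h^2 .\]
\end{lemma}
\begin{proof}
Let $P=m_j\cdots m_{k-1}$, $R=\norm{Ma}^2/P$ and $R'=\norm{M^Tb}^2/P$. By \eqref{E:two},
\[\Delta\le C(|R-1|+|R'-1|).\]
Exposing one layer at a time gives $R=\rho_j\cdots\rho_{k-1}$, where, given the past, $\rho_i$ is an average of $m_i$ i.i.d.\ squares of standard variables. Thus, conditionally, $\E\rho_i=1$ and $\E|\rho_i-1|^p\le C_pm_i^{-p/2}$. The binomial theorem then gives $\E\rho_i^p\le1+C_p/m_i$. The partial products therefore form a martingale with $p$th moments at most $C_p$. Burkholder's and Minkowski's inequalities yield
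\begin{equation}\label{E:R}
\E|R-1|^p\le C_ph^{p/2}.
\end{equation}
The same holds for $R'$, which proves the first claim.

Put $B=M^TM/P$. The bound \eqref{E:R} remains true when $a$ is replaced by an independent $N(0,I)$ vector $\gamma$, and
\[\E[(\gamma^TB\gamma-1)^2\mid M]=2\norm B^2+(\tr B-1)^2.\]
Hence $\E\norm B^4+\E(\tr B-1)^4\le Ch^2$. Now condition on all layers but the $j$th. Then $B$, $R'$ and $v_j$ are fixed, $N_j=\ip a{v_j}$, and $R-1=Q_B+(\tr B-1)$. Lemma \ref{L:slab} and \eqref{E:std} give
\[\E[\Delta^4;\ |N_j|\le\ep]\le C\ep\,\E\big[\norm B^4+(\tr B-1)^4+(R'-1)^4\big]\le C\ep h^2 .\]
Exchanging $(a,M)$ with $(b,M^T)$ handles the event $|N_k|\le\ep$.
\end{proof}

We use the following maximal inequality \cite[Theorem 10.2]{Bil99}. If $\E|W_k-W_j|^4\le(s_k-s_j)^2$ for all $0\le j<k\le r$ and some nondecreasing sequence $(s_j)$, then $\P(\max_k|W_k-W_0|\ge1)\le C(s_r-s_0)^2$.

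Cover $\{1,\dots,d\}$ greedily by at most $2\tau+1$ intervals, on each of which $\tau_j$ varies by at most $1$. Let $\psi(x)$ equal $1$ for $|x|\le\ep$, equal $0$ for $|x|\ge e\ep$, and be linear in $\log|x|$ in between. Within one interval, Lemma \ref{L:incr} gives
\[\E|\psi(N_k)-\psi(N_j)|^4\le C\ep(\tau_k-\tau_j)^2.\]
If some $|N_k|\le\ep$ in the interval, then either $|N_j|\le e\ep$ at its left endpoint $j$, or $\psi(N_k)-\psi(N_j)=1$. Each alternative has probability at most $C\ep$. Summing over intervals,
\begin{equation}\label{E:min}
\P(\min_j|N_j|\le\ep)\le C(1+\tau)\ep .
\end{equation}
Next fix $\eta\in(0,1/2]$, and let $\psi$ instead rise from $0$ at $|x|=t$ to $1$ at $|x|=e^\eta t$. H\"older's inequality and the first part of Lemma \ref{L:incr} bound the fourth moment of an increment by $C_\eta(\tau_k-\tau_j)^2\max_i\P(|N_i|>t)^{1-\eta}$. The same argument gives
\begin{equation}\label{E:max}
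\P(\max_j|N_j|\ge e^\eta t)\le C_\eta(1+\tau)\max_j\P(|N_j|>t)^{1-\eta}.
\end{equation}
Take $\eta=1/2$, recall that $\P(|N_j|>t)\le e^{1-t}$, and average \eqref{E:min} and \eqref{E:max} over the $m_j$ using \eqref{E:m}. By \eqref{E:euler}, this proves \eqref{E:all}. \hfill$\square$

\section{Proof of Theorem \ref{T:limit}}\label{A:limit}
Assume \eqref{E:regime}. By Hoeffding's inequality, with probability tending to one,
\begin{equation}\label{E:good}
|2m_j/n_j-1|\le(\log d/n_*)^{1/4}\qquad\text{for all }1\le j<d.
\end{equation}
Fix such $m_j$. Then $m_*:=\min_{1\le j<d}m_j\to\infty$ and $\tau=(2+o(1))\beta$. We will show that $|N_j|$ depends mostly on nearby layers.

\subsection{Contraction of Angles}
For a subspace $V$ with orthogonal projection $P_V$, let $\loc(V)=\sum_iP_V(i,i)^2\le\dim V$. For a unit vector, put $\loc(u)=\loc(\R u)=\sum_iu(i)^4$.

\begin{lemma}\label{L:step}
Let $A$ have $m$ rows and i.i.d.\ standard entries. Let $V$ be a subspace of its domain of dimension $r\in\{1,2\}$, and let the columns of $U$ be an orthonormal basis of $V$. Put $\Sigma=(AU)^TAU/m$ and $L_V=\log\det\Sigma$. For each $p\ge2$ and all $m$ larger than a constant depending on $p$,
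\begin{gather*}
\E L_V=-\frac{r(r+1)}{2m}+O\Big(\frac{\loc(V)}m+m^{-3/2}\Big),\qquad \E\loc(AV)\le\frac Cm,\\
\E|L_V|^p\le C_pm^{-p/2},\qquad \E e^{p|L_V|}\le C_p .
\end{gather*}
\end{lemma}
\begin{proof}
The rows $X_1,\dots,X_m$ of $AU$ are i.i.d.\ and have standard one-dimensional marginals. Hence $\E\norm{\Sigma-I}^p\le C_pm^{-p/2}$.

Form $k=\lfloor m/r\rfloor$ disjoint $r$-tuples of rows, with determinants $\delta_1,\dots,\delta_k$. For $r=2$, the determinant is $\norm{X_1}$ times a conditionally standard variable. So in both cases $\E|\delta_i|^{-1/2}\le25$. Minkowski's determinant inequality and the AM--GM inequality give $\det\Sigma\ge\frac19\prod_i|\delta_i|^{2/k}$. By Jensen's inequality, $\E(\det\Sigma)^{-p}\le9^p25^{4p}$ when $k\ge4p$. Thus every fixed moment of $\norm{\Sigma^{-1}}$ and of $e^{|L_V|}$ is bounded for large $m$.

Taylor's formula, applied to the eigenvalues of $\Sigma$, gives
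\begin{gather*}
|L_V|\le C\norm{\Sigma-I}(1+\norm{\Sigma^{-1}}),\\
\big|L_V-\tr(\Sigma-I)+\tfrac12\norm{\Sigma-I}^2\big|\le C\norm{\Sigma-I}^3(1+\norm{\Sigma^{-1}}).
\end{gather*}
If $\mu_4\le C$ denotes the fourth moment of an entry of $A$, then
\[m\,\E\norm{\Sigma-I}^2=\E\norm{X_1}^4-r=r(r+1)+(\mu_4-3)\loc(V).\]
The claims about $L_V$ follow by Cauchy--Schwarz. Finally, $P_{AV}(i,i)=X_i^T\Sigma^{-1}X_i/m$ has second moment at most $C/m^2$.
\end{proof}

\begin{lemma}\label{L:angle}
Let $M=B_k\cdots B_1$ be a product of independent matrices with i.i.d.\ standard entries, where $B_i$ has $l_i$ rows. If $\min_il_i$ exceeds an absolute constant, then for any unit vectors $u,u'$,
\[\E\sin^2\angle(Mu,Mu')\le C\exp\Big(-c\sum_i1/l_i\Big).\]
\end{lemma}
\begin{proof}
We may assume that $u,u'$ span a plane $V_0$. Let $V_i$ be its image after $i$ steps, and let $s_i$ be the squared sine of the angle between the images of $u$ and $u'$. Comparing area with lengths, the first step gives
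\[\Delta:=\log(s_1/s_0)=L_{V_0}-L_{\R u}-L_{\R u'}.\]
Since $\loc(u),\loc(u')\le\loc(V_0)$, Lemma \ref{L:step} shows that
\[l_1\E\Delta=-1+O(\loc(V_0)+l_1^{-1/2}),\qquad \E\Delta^2e^{|\Delta|}\le C/l_1.\]
For a small absolute $\theta\in(0,1)$, it follows that $\E e^{\theta\Delta}\le\exp((-2c+C\loc(V_0))/l_1)$. The same holds conditionally at every step. Therefore
\[\E[s_k^\theta e^{-\Psi}]\le1,\qquad\text{where }\Psi=\sum_{i=1}^k\frac{-2c+C\loc(V_{i-1})}{l_i}.\]
For $i\ge1$, the variable $\loc(V_i)$ is at most $2$ and has conditional mean at most $C/l_i$. Successive conditioning gives $\E e^\Psi\le C\exp(-c\sum1/l_i)$ once $\min l_i$ is large. By Cauchy--Schwarz, $\E s_k\le\E s_k^{\theta/2}\le(\E e^\Psi)^{1/2}$.
\end{proof}

Fix $L\ge1$ and $j$ with $L\le\tau_j\le\tau-L$. Let $j^-$ be the last index with $\tau_{j^-}\le\tau_j-L$, and $j^+$ the first with $\tau_{j^+}\ge\tau_j+L$. Let $\tilde u$ and $\tilde v$ be the directions of $A_{j-1}\cdots A_{j^-}e_1$ and $A_{j+1}^T\cdots A_{j^+}^Te_1$. Define the \emph{local version} $\tilde N_j=\tilde v^TA_j\tilde u$. By Lemma \ref{L:angle},
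\begin{equation}\label{E:local}
\E\big(|N_j|-|\tilde N_j|\big)^2\le\E\min_\pm\norm{v_ju_{j-1}^T\pm\tilde v\tilde u^T}^2\le Ce^{-cL}.
\end{equation}
The variable $\tilde N_j$ depends only on those $A_i$ with $|\tau_i-\tau_j|\le L+1$. So groups of local versions whose times $\tau_j$ are more than $2L+2$ apart are independent.

\subsection{The Histogram}
By Lemma \ref{L:step}, $\E\loc(u_j)$ and $\E\loc(v_j)$ are at most $C/m_*$ for $1\le j<d$. The fourth powers of the coefficients of $A_j$ in $N_j$ sum to $\loc(u_{j-1})\loc(v_j)$. Lyapunov's central limit theorem thus shows that $N_j$ tends in law to $Z_3$, uniformly in $j$. We claim that for Lipschitz $\phi$ and $x\in[0,1]$,
\begin{equation}\label{E:lln}
\frac1\tau\sum_{j<d:\ \tau_j\le x\tau}\frac{\phi(|N_j|)}{m_j}\ \longrightarrow\ x\,\E\phi(|Z_3|)\qquad\text{in }L^1 .
\end{equation}
The means converge, because $\E N_j^2=1$. Dropping the layers within time $L$ of either end and passing to local versions changes the left side by $O(L/\tau+e^{-cL})$ in $L^1$. The resulting sum has variance $O(L/\tau)$. Taking $L=\sqrt\tau$ proves \eqref{E:lln}.

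For $3\le j\le d-2$, the vector $u_{j-1}$ is the direction of $A_{j-1}u_{j-2}$. Given $u_{j-2}$, the latter has i.i.d.\ standard coordinates, whose law is close to $N(0,1)$ when $\loc(u_{j-2})$ is small. So the empirical law of the coordinates of $\sqrt{m_{j-1}}\,u_{j-1}$ tends to $N(0,1)$ in probability, uniformly in $j$. The same is true of $\sqrt{m_j}\,v_j$. Recall that $g_e/|f|=H/|N_j|$. By \eqref{E:good}, for bounded Lipschitz $\phi$,
\[\max_{3\le j\le d-2}\E\Big|\int\phi\Big(\log\frac g{|f|}\Big)\,d\pi_j(g)-\Phi(|N_j|)\Big|\to0,\qquad \Phi(x)=\E\phi\Big(\log\frac{|Z_1Z_2|}x\Big).\]
By \eqref{E:lln} and \eqref{E:good}, the empirical law of the $|N_j|$, with weights proportional to $1/n_j$, tends in probability to the law of $|Z_3|$. Since $\Phi$ is bounded and continuous on $(0,\infty)$, averaging over $j$ proves (i).

\subsection{The Largest Layer}
\begin{lemma}\label{L:pair}
For $j<k$ and $0<\ep\le1$,
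\[\P(|N_j|\le\ep,\ |N_k|\le\ep)\le C\ep\big(\ep^{1/4}+e^{-c(\tau_k-\tau_j)}\big).\]
\end{lemma}
\begin{proof}
Use \eqref{E:two}, with $M$ rescaled so that $\norm M=1$. Put $h=\tau_k-\tau_j$ and $M'=M(I-v_jv_j^T)$. For an independent $N(0,I)$ vector $\gamma$, Cauchy--Schwarz and Lemma \ref{L:angle} give
\[\E\norm{M'}^2=\E\big[\norm{M^T\gamma}^2\sin^2\angle(M^T\gamma,M^Tb)\big]\le Ce^{-ch}.\]
Given $M$ and $v_k$, the singular value decomposition writes $\norm{M^Tb}^2$ as a convex combination of squares of standard variables. So $\E\norm{M^Tb}^{-1/2}\le5$ by convexity and \eqref{E:std}.

Let $\sqrt\ep\le\delta\le1$. We have $\norm{Ma}\le|N_j|+\norm{M'a}$ and $|N_j|=|N_k|\norm{Ma}/\norm{M^Tb}$. Hence, if $|N_j|,|N_k|\le\ep$, one of the following holds:
\[\norm{M^Tb}<\delta,\qquad\norm{M'a}>\delta^2,\qquad|N_j|\le2\ep\delta .\]
Intersect each event with $\{|N_j|\le\ep\}$ and integrate first over $a$. The resulting probabilities are at most $C\ep\delta^{1/2}$, $C\ep\delta^{-16}e^{-ch}$ and $4\ep\delta$. For the second bound, apply Markov's inequality to $\norm{M'a}^8$ and use Lemma \ref{L:slab} with $B=M'^TM'$, noting that $\norm B\le\tr B=\norm{M'}^2\le1$. Now take $\delta=\max(\sqrt\ep,e^{-ch/17})$.
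\end{proof}

Fix $x\ge1$. Put $\ep=x/\beta$ and $L=\lceil K\log\beta\rceil$, with $K$ a large absolute constant. Choose indices $j_1<j_2<\cdots$ with $\tau_{j_i}\in[2i,2i+1]$, and split them into consecutive groups of size $L$. Keep every third group, discarding those within time $L$ of either end. At least $c\beta/L$ groups remain, and their local versions are independent. By \eqref{E:local}, if $K$ is large enough,
\begin{equation}\label{E:close}
\P\big(\,\big||N_j|-|\tilde N_j|\big|>1/\beta\text{ for some kept }j\big)\le C\beta^3e^{-cL}\le\beta^{-2}.
\end{equation}
Let $X$ count the indices in one group with $|N_j|\le\ep$. Then $\E X\ge\frac38\ep L$ by \eqref{E:std}, while Lemma \ref{L:pair} gives $\E X^2\le C\ep L(1+L\ep^{1/4})\le C\ep L$ for large $\beta$. So $\P(X>0)\ge c\ep L$.

By \eqref{E:close}, each kept group therefore contains an index with $|\tilde N_j|\le2\ep$ with probability at least $c\ep L/2$, independently of the other groups. Using \eqref{E:close} again,
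\[\P(\min_j|N_j|>3x/\beta)\le e^{-cx}+\beta^{-2}.\]
By \eqref{E:euler}, this is the first claim in (ii). Together with \eqref{E:min}, it shows that $\min_j|N_j|$ is of order $1/\beta$ in probability. Also $1\le\max_j|N_j|\le C\log\beta$ with probability tending to one, by \eqref{E:lln} and \eqref{E:max}. Since $\kappa=\max_j|N_j|/\min_j|N_j|$, the second claim follows. \hfill$\square$

\section{Proof of Theorem \ref{T:gauss}}\label{A:gauss}
For Gaussian weights we may generate the matrices in the order $j=d,\dots,1$ as
\[A_j=v_jr_j^T+(I-v_jv_j^T)A_j',\]
where the vectors $r_j\in\R^{m_{j-1}}$ and the matrices $A_j'$ have independent $N(0,1)$ entries. Then $v_{j-1}=r_j/\norm{r_j}$ and $N_j=\ip{r_j}{u_{j-1}}$. Put
\[\chi_j=\norm{r_{j+1}},\qquad\tilde\chi_j=\norm{(I-v_jv_j^T)A_j'u_{j-1}}.\]
The variables $N_1,\chi_1,\dots,\chi_{d-1}$ are functions of distinct $r_i$. Given all the $r_i$ and $A_1',\dots,A_{j-1}'$, the variable $\tilde\chi_j^2$ is chi-squared with $m_j-1$ degrees of freedom. This gives the stated independence. Since $\norm{A_ju_{j-1}}^2=N_j^2+\tilde\chi_j^2$, we have
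\[N_{j+1}=\chi_j\ip{v_j}{u_j}=\frac{\chi_jN_j}{\sqrt{N_j^2+\tilde\chi_j^2}}.\]
As $Y_j=1/|N_j|$, this proves \eqref{E:chain}. Note also that each $N_j$ and each $\tilde N_j$ is exactly $N(0,1)$.

Now assume \eqref{E:regime} and \eqref{E:good}. The formula for the moments of chi variables gives $\E\tilde\chi_j\cdot\E\chi_j^{-1}=1$. Hence
\begin{align*}
\E[Y_{j+1}-Y_j\mid Y_j]&=\E\chi_j^{-1}\cdot\E\bigg[\frac{|N_j|}{(N_j^2+\tilde\chi_j^2)^{1/2}+\tilde\chi_j}\ \bigg|\ Y_j\bigg]\\
&=(1+o(1))\frac{|N_j|}{2m_j}+O\Big(\frac{|N_j|^3}{m_j^2}\Big).
\end{align*}
Let $\Lambda_k$ be the sum of these nonnegative drifts over $j<k$. Apply \eqref{E:lln} with $\phi(t)=t$ on a fine grid of values of $x$. Since $\Lambda_k$ is increasing in $k$, we get
\begin{equation}\label{E:comp}
\E\max_k\big|\Lambda_k-\tau_k/\sqrt{2\pi}\big|=o(\tau).
\end{equation}

Fix $y>0$, put $K=y\tau$, and let $T$ be the first index with $Y_T>K$. If there is none, set $T=\tau_T=\infty$. Since $N_j$ is Gaussian,
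\[\P(T=1)\le C/K,\qquad\E[Y_j;Y_j\le K]\le C\log K,\qquad\E[Y_j^4;Y_j\le K]\le CK^3.\]
The overshoot at time $T$ is negligible. Indeed, $Y_{j+1}-Y_j\le\chi_j^{-1}+Y_j(\tilde\chi_j/\chi_j-1)$, so
\[\E[(Y_T-K)^4;\,1<T\le d]\le\sum_{j<d}\E[(Y_{j+1}-Y_j)_+^4;\,Y_j\le K]\le CK^3\sum_{j<d}m_j^{-2}=o(K^4).\]
Optional stopping for the martingale $(Y_k-\Lambda_k)\mathbf 1_{\{T>1\}}$ now gives
\[K\,\P(T\le k)=\E\Lambda_{T\wedge k}+o(\tau),\]
uniformly in $k$. By \eqref{E:comp}, the function $F(x)=\P(\tau_T\le x\tau)$ satisfies
\[yF(x)=\frac1{\sqrt{2\pi}}\int_0^x(1-F(t))\,dt+o(1),\]
uniformly on $[0,1]$. Gronwall's inequality yields
\[\P(\max_jY_j\le y\tau)=1-F(1)\to\exp\big(-1/(y\sqrt{2\pi})\big).\]
Since $\tau\sim2\beta$, this is the first limit.

For the second limit it suffices to show that $\max_j|N_j|/\sqrt{2\log\beta}\to1$ in probability. The upper bound follows from \eqref{E:max} with $\P(|N_j|>t)\le2e^{-t^2/2}$ and $\eta$ small. For the lower bound, take one index from each kept group in \eqref{E:close}. Their local versions are at least $c\beta/\log\beta$ independent $N(0,1)$ variables, whose maximum is at least $(1-o_\P(1))\sqrt{2\log\beta}$. \hfill$\square$

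\section{Proof of Theorem \ref{T:bias}}\label{A:bias}
Here the $m_j$ are random, conditioned on \eqref{E:good}. They remain independent and symmetric about $n_j/2$, and $\mathrm{Var}(2m_j/n_j)=(1+o(1))/n_j$ uniformly in $j$. So $\log(2m_j/n_j)$ has mean $-(1+o(1))/(2n_j)$ and variance $O(1/n_j)$.

Let $w_j$ be the direction of the extended vector $(x_{j-1},\sigma)$, and put
\[\rho_j=\frac{\norm{[A_j,z_j]\,w_j}^2}{m_j},\qquad q_j=\frac{\norm{x_{j-1}}^2}{n_{j-1}},\qquad\Theta_j=\sum_{1\le i<j}\log\frac{2m_i\rho_i}{n_i}.\]
Then $q_1=1$ and $q_{j+1}=(q_j+\sigma^2/n_{j-1})\,2m_j\rho_j/n_j$. Solving this recursion,
\begin{equation}\label{E:q}
q_j=e^{\Theta_j}+\sigma^2\sum_{1\le i<j}\frac{e^{\Theta_j-\Theta_i}}{n_{i-1}}.
\end{equation}
If $\beta_j>2$, the window $I_j=\{i<j:\beta_j-\beta_i\le2\}$ has $\sum_{i\in I_j}1/n_{i-1}\ge1$. Thus
\begin{equation}\label{E:qlow}
q_j\ge\sigma^2\min_{i\in I_j}e^{\Theta_j-\Theta_i}.
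\end{equation}

By Lemma \ref{L:step}, given the $m_i$ and the earlier layers, $\log\rho_j$ has variance $O(1/n_j)$ and mean
\[-\big(2+o(1)+O(\loc(w_j))\big)/n_j.\]
Using only $\loc(w_j)\le1$, Doob's inequality shows that the variables $\max_{i\in I_j}|\Theta_j-\Theta_i|$ are tight, uniformly in $j$. Now
\[\loc(w_j)\le\loc(u_{j-1})+\min\{1,\sigma^2/(n_{j-1}q_j)\}.\]
By Lemma \ref{L:step} and \eqref{E:qlow}, $\E\loc(w_j)\to0$ uniformly over $j$ with $\beta_j>2$. The other layers contribute $O(1)$ to the total drift. The martingale part of $\Theta$ has variance $O(\beta)$, so a second use of Doob's inequality gives
\[\omega:=\max_j\big|\Theta_j+\tfrac52\beta_j\big|=o_\P(\beta).\]
For $\beta_j>2$, formulas \eqref{E:q} and \eqref{E:qlow} imply
\[e^{-5-2\omega}\max\{e^{-5\beta_j/2},\sigma^2\}\ \le\ q_j\ \le\ e^{2\omega}(2+\beta)\max\{e^{-5\beta_j/2},\sigma^2\}.\]
If $\sigma\le1$, this also holds for $\beta_j\le2$, because then $q_j\ge e^{\Theta_j}\ge e^{-5-\omega}$.

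The backward pass does not involve the biases. We have $\norm{y_j}^2=\norm{y_{j+1}}^2\,2m_j\rho_j'/n_j$, where $\rho_j'=\norm{A_{j+1}^Tv_{j+1}}^2/m_j$. Since $\E\loc(v_j)\le C/m_*$ for $1\le j<d$, the same martingale estimate, run from the output, gives
\begin{equation}\label{E:back}
\max_{1\le j\le d}\big|\log\norm{y_j}^2+\tfrac52(\beta-\beta_j)\big|=o_\P(\beta).
\end{equation}
As $G_j^2=2q_j\norm{y_j}^2$, we obtain \eqref{E:profile}. The limit of $\log\kappa/\beta$ follows at once.

By \eqref{E:H}, $\log(g_e/G_j)$ is tight for a uniformly chosen active weight $e$ of layer $j$, uniformly in $j$. When $j$ is drawn with probability proportional to $1/n_j$, the ratio $\beta_j/\beta$ tends in law to a uniform variable $U$ on $[0,1]$. So, by \eqref{E:profile}, the law under $\boldsymbol\pi$ of
\[\frac{\log g+\frac54\beta-(\log\sigma)_+}\beta\]
tends in probability to the law of $(\frac54U-s)_+$. The largest mass that this law gives to a closed interval of length $2\eta$ is $\min\{1,\frac45(s+2\eta)\}$. This quantity is continuous in $\eta>0$, so it is the limit of $S(e^{\eta\beta})$. \hfill$\square$

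\end{document}
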